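\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,array}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newcommand{\CEgap}{\operatorname{Gap}_{\mathrm{CCE}}}
\newcommand{\rob}{\mathcal{T}}
\newcommand{\spn}{\operatorname{sp}}
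\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\epsz}{\varepsilon_0}

\title{Avoiding the Joint Action Space in Distributionally Robust Markov Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a robust coarse correlated equilibrium (CCE) of a finite-horizon Markov game from a generative model, under $(s,a)$-rectangular total-variation (TV) uncertainty. Wang recently proved that $\widetilde O(SA_*H^5D^4/\varepsilon^4)$ samples suffice for accuracy $\varepsilon$ when there are $S$ states, $H$ stages, and at most $A_*$ actions per player. Here $D=\max_i\min\{H,1/\rho_i\}$ is determined by the players' TV radii $\rho_i$. We give a self-contained proof of this theorem in about two pages, with the same algorithm, parameters, and constant. A coupling bounds the bias of the empirical robust backup, with no use of duality. A one-step inequality for the reciprocal of the probability of an action bounds the regret with high probability. A telescoping sum then bounds the equilibrium gap, with no use of the robust Bellman equations. The same proof allows smaller batches, which improves $D^4$ to $D^3$.
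\end{abstract}

\section{Introduction}\label{sec:intro}

A policy obtained by reinforcement learning is rarely used under exactly the dynamics that produced its training data. Robust Markov decision processes~\cite{iyengar,nilim} account for this by scoring the policy against the least favorable kernel near the nominal one. In a robust Markov game, each of several players scores a joint policy in this way, and the aim is to find a policy from which no player wants to deviate.

The transitions of such a game depend on the joint action. If player $i$ has $A_i$ actions, estimating all transition distributions therefore costs a factor $\prod_iA_i$, as in the guarantee of \citet{shi-sample} for total-variation (TV) balls. \citet{wang} showed that a robust coarse correlated equilibrium (CCE) can be learned in the same model with $A_*\coloneqq\max_iA_i$ in place of this product. In Wang's algorithm, every player runs the bandit method EXP3-IX~\cite{kocak,neu} at each stage and state, and all players compute their payoffs from a common batch of successor states.

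The analysis in~\cite{wang}, the only one we know of, fills four appendices. It derives an exact formula for the worst-case expectation over a TV ball, adapts the high-probability analysis of EXP3-IX on an enlarged probability space, and establishes dynamic programming equations for two robust value functions. This paper shows that each of these three developments can be replaced by a short direct inequality.

\textbf{Main result.}
We prove the main theorem of~\cite{wang} exactly as stated there: with probability at least $1-\delta$, the algorithm finds a Markov policy that is an $\varepsilon$-robust CCE from all initial states, using at most
\[
 8224\,\frac{SA_*H^5D^4}{\varepsilon^4}\log\frac{8mA_*SH}{\delta}
\]
samples (Theorem~\ref{thm:main}; the notation is fixed in Section~\ref{sec:model}). The proof assumes no result about bandits or robust optimization. Beyond elementary probability, it uses the maximal coupling of two distributions and the Azuma--Hoeffding inequality. It also shows that smaller batches suffice, which saves a factor $D$.

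\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. Both also use an induction on spans, the Azuma--Hoeffding inequality, and a union bound.}
\label{tab:comparison}
\smallskip
{\small
\begin{tabular}{@{}L{0.16\linewidth}L{0.47\linewidth}L{0.30\linewidth}@{}}
\toprule
Task & \citet{wang} & This paper\\
\midrule
Range and bias of the backup & Duality for TV balls (cited); a tail-integral formula; an error bound at each threshold & One primal inequality and a coupling (Lemma~\ref{lem:backup})\\[4pt]
Gain from a local deviation & The exponential-weights regret inequality (cited); concentration of the loss estimates, for each action and for their sum; an auxiliary table of unobserved batches & The expectation of a one-step inequality (Lemma~\ref{lem:update})\\[4pt]
Equilibrium gap & Robust Bellman equations for obedience and for best responses; propagation of errors through each & One telescoping identity, equation~\eqref{eq:telescope}\\
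\bottomrule
\end{tabular}}
\end{table}

\textbf{Overview of the approach.}
Table~\ref{tab:comparison} lists the changes. For the bias, we pair each sampled successor with a draw from the worst-case distribution. The paired draws have the correct mean, and their empirical distribution is almost feasible for the empirical problem. The bias is therefore controlled by one binomial count.

For the regret, we follow the reciprocal of the probability that a player assigns to a fixed action. Up to a second-order term, this reciprocal contracts in expectation at a rate proportional to the current gain from switching to that action. It starts at $A_i$ and cannot fall below one, so the total gain is unlikely to be large. The argument refers only to the loss that is actually observed.

For the equilibrium gap, we sum the increments of the \emph{learned} values along a trajectory. This compares them directly with the return of any behavior under any kernel, so no recursion for the exact robust values is required.

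\subsection{Related work}\label{sec:related}

\textbf{Learning equilibria in Markov games.}
Without uncertainty, a separate no-regret learner for each player removes the factor $\prod_iA_i$~\cite{jin,song,daskalakis}, and \citet{li} combine such learners with backward induction under a generative model. For robust games, \citet{shi-breaking} and \citet{gai} avoid the factor for policy-dependent uncertainty sets, and \citet{jiao} avoid it for contamination sets. The result for TV balls indexed by joint actions is due to \citet{wang}. We take from that paper the algorithm, the three-step plan, the comparison with the game of expected plug-in payoffs, the span induction, and the query count.

\textbf{Bias of empirical robust objectives.}
\citet[Proposition~1]{levy} bound the bias of batch estimates of the conditional value at risk and of $\chi^2$-robust objectives, independently of the size of the sample space. They obtain its sign from duality and its size mainly from quantile integrals. \citet[Proposition~A.3]{wang} obtains the sign and the rate $n^{-1/2}$ for TV balls from tail integrals. The coupling used here gives the same rate and keeps the dependence on the radius.

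\textbf{No-regret learning with bandit feedback.}
The logarithm of the reciprocal that we follow is the classical relative-entropy potential for exponential weights~\cite{freund}. \citet{neu} observed that the exponential of an implicit-exploration estimate is bounded by an affine function of the unbiased estimate; the first inequality in~\eqref{eq:two-bounds} is a form of that observation. The second bounds the normalizing constant in a standard way, as for example in~\cite[Proposition~A.4]{zhang}. The proofs in~\cite{neu,wang} first sum the potential over time and then prove concentration for the resulting sums of estimates. We take the expectation within a single round, so those sums never arise. Lyapunov functions of reciprocal type have also been proposed for policy-gradient methods in stochastic bandits~\cite{walton}.

\textbf{Robust dynamic programming.}
Our last step is the verification argument of dynamic programming, in the rectangular setting of~\cite{iyengar,nilim}. \citet[Appendix~D]{wang} uses it on the exact values to derive the Bellman equations. We use it on the learned values, where it gives the theorem directly.

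\section{Problem formulation}\label{sec:model}

\textbf{Notation.}
Let $[k]\coloneqq\{1,\dots,k\}$ and $z_+\coloneqq\max\{z,0\}$, and let $\Delta(\mathcal X)$ be the probability simplex over a finite set $\mathcal X$. The mean of a vector $u$ under a distribution $q$ is $qu$, its least entry is $u_{\min}$, and its span is $\spn(u)\coloneqq\max_su(s)-u_{\min}$. We put $\TV(p,q)\coloneqq\frac12\|p-q\|_1$, so that $|pu-qu|\le\spn(u)\TV(p,q)$.

\subsection{Robust Markov games with a generative model}

We work in the model of~\cite{shi-sample,wang}. There are $m$ players, $H$ stages, and a set $\cS$ of $S$ states. Player $i$ chooses from a set $\cA_i$ of $A_i$ actions, and $\cA\coloneqq\prod_i\cA_i$. Each triple $(h,s,a)\in[H]\times\cS\times\cA$ carries known rewards $r_{i,h}(s,a)\in[0,1]$ and an unknown \emph{nominal row} $P_h(\cdot\mid s,a)\in\Delta(\cS)$. A query names a triple, possibly adaptively, and returns a fresh draw from its row.

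Player $i$ has a known radius $\rho_i\in[0,1]$. Its uncertainty set $\cP_i$ consists of all kernels $Q$ such that
\[
 \TV\bigl(Q_h(\cdot\mid s,a),P_h(\cdot\mid s,a)\bigr)\le\rho_i\qquad\text{for every }(h,s,a).
\]
Let $D\coloneqq\max_i\min\{H,1/\rho_i\}$, where $1/0=\infty$. The \emph{robust backup} of $u\in\mathbb R^{\cS}$ at a row $p$ is
\[
 \rob_\rho(p,u)\coloneqq\min\{qu:q\in\Delta(\cS),\ \TV(p,q)\le\rho\}.
\]
For $f:\cA\to\mathbb R$, $\nu\in\Delta(\cA)$, and $b\in\cA_i$, we abbreviate
\[
 f(\nu)\coloneqq\E_{a\sim\nu}f(a),\qquad f(b,\nu_{-i})\coloneqq\E_{a\sim\nu}f(b,a_{-i}),
\]
where $(b,a_{-i})$ is $a$ with its $i$th coordinate changed to $b$. Both expressions are linear in $\nu$.

\subsection{Policies, robust values, and the learning goal}

A \emph{Markov joint policy} $\pi$ recommends a joint action drawn afresh from $\pi_h(\cdot\mid s)\in\Delta(\cA)$ whenever the game is in state $s$ at stage $h$. A \emph{coarse deviation} $\sigma_i$ of player $i$ may randomize and may use the current state and all earlier states and joint actions, but not the current recommendation. Under the behavior $\sigma_i\times\pi_{-i}$, player $i$ follows $\sigma_i$ while the others obey $\pi$. Given the history, the current state $s$, and the action of player $i$, the other actions then follow their marginal law under $\pi_h(\cdot\mid s)$.

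Let $V_i^{\tau,Q}(s)$ be the expected sum of the $H$ rewards of player $i$ under a behavior $\tau$ and a kernel $Q$, starting from state $s$ at stage one.

\begin{definition}[Robust CCE]\label{def:cce}
A Markov joint policy $\pi$ is an \emph{$\varepsilon$-robust CCE} if, for every $s\in\cS$,
\[
 \CEgap(\pi,s)\coloneqq\max_{i\in[m]}\Bigl(\sup_{\sigma_i}\min_{Q\in\cP_i}V_i^{\sigma_i\times\pi_{-i},Q}(s)-\min_{Q\in\cP_i}V_i^{\pi,Q}(s)\Bigr)_+\le\varepsilon .
\]
\end{definition}

\section{Algorithm and main result}\label{sec:algorithm}

We restate the algorithm of \citet{wang}, which solves a one-shot game at each stage and state, and then state its guarantee.

\subsection{The local procedure}

Rewards $r_i:\cA\to[0,1]$, rows $(p_a)_{a\in\cA}$, and continuation vectors $v_i\in\mathbb R^{\cS}$ define a \emph{local game} with payoffs
\begin{equation}\label{eq:local-game}
 g_i(a)\coloneqq r_i(a)+\rob_{\rho_i}(p_a,v_i).
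\end{equation}
Algorithm~\ref{alg:local} plays this game for $T$ rounds, with an empirical row standing in for $p_a$.

\begin{algorithm}[!htb]
\caption{EXP3-IX with a common batch~\cite[Algorithm~1]{wang}}\label{alg:local}
\begin{algorithmic}[1]
\Require a local game with query access to its rows; parameters $R$, $T$, $n$, $\Lambda$
\State for each $i$, let $x_{i,1}$ be uniform on $\cA_i$, $c_i\gets\min_sv_i(s)$, and $\gamma_i\gets\sqrt{\Lambda/(A_iT)}$
\For{$t=1,\dots,T$}
 \State draw $a_t=(a_{1,t},\dots,a_{m,t})$ from $x_t\coloneqq x_{1,t}\otimes\cdots\otimes x_{m,t}$
 \State let $\widehat p_t$ be the empirical distribution of $n$ fresh draws from $p_{a_t}$
 \For{$i=1,\dots,m$}
  \State $\widehat g_{i,t}\gets r_i(a_t)+\rob_{\rho_i}(\widehat p_t,v_i)$ and $\ell_{i,t}\gets1-(\widehat g_{i,t}-c_i)/R$
  \State $x_{i,t+1}(b)\propto x_{i,t}(b)\exp\bigl\{-\gamma_i\ell_{i,t}\ind{a_{i,t}=b}/(x_{i,t}(b)+\gamma_i)\bigr\}$ for $b\in\cA_i$
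 \EndFor
\EndFor
\Ensure $\mu\coloneqq\frac1T\sum_{t=1}^Tx_t$ and $U_i\coloneqq\frac1T\sum_{t=1}^T\widehat g_{i,t}$ for $i\in[m]$
\end{algorithmic}
\end{algorithm}

\subsection{The backward recursion}

\textbf{Parameters.}
Put $d_{i,H+1}\coloneqq0$, $d_{i,h}\coloneqq1+(1-\rho_i)d_{i,h+1}$, and $d_h\coloneqq\max_id_{i,h}$. Since $d_{i,h}=\sum_{k=0}^{H-h}(1-\rho_i)^k$, we have
\begin{equation}\label{eq:d}
 1\le d_{i,h}\le\min\{H,1/\rho_i\}\le D\qquad(h\in[H]).
\end{equation}
For $H\ge2$ and $h\in[H-1]$, let
\begin{equation}\label{eq:parameters}
 \epsz\coloneqq\frac{\varepsilon}{2H},\quad
 \Lambda\coloneqq\log\frac{8mA_*S(H-1)}{\delta},\quad
 T_h\coloneqq\Bigl\lceil\frac{256A_*d_h^2\Lambda}{\epsz^2}\Bigr\rceil,\quad
 n_h\coloneqq\Bigl\lceil\frac{d_{h+1}^2}{\epsz^2}\Bigr\rceil .
\end{equation}

\textbf{The recursion.}
Algorithm~\ref{alg:backward} computes vectors $U_{i,h}\in\mathbb R^{\cS}$, starting from $U_{i,H+1}\coloneqq0$. Its local game at $(h,s)$ has the payoffs
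\begin{equation}\label{eq:stage-game}
 g_i^{h,s}(a)\coloneqq r_{i,h}(s,a)+\rob_{\rho_i}\bigl(P_h(\cdot\mid s,a),U_{i,h+1}\bigr).
\end{equation}
At stage $H$ these are the known rewards. The algorithm then picks, without any query, an exact CCE: a law $\nu$ with $g_i^{H,s}(b,\nu_{-i})\le g_i^{H,s}(\nu)$ for all $i$ and $b$. One exists because every finite game has a mixed Nash equilibrium~\cite{nash}.

\begin{algorithm}[!htb]
\caption{The backward pass~\cite[Algorithm~2]{wang}}\label{alg:backward}
\begin{algorithmic}[1]
\State for each $s$, let $\pi_H(\cdot\mid s)$ be an exact CCE at $(H,s)$, and let $U_{i,H}(s)\gets g_i^{H,s}(\pi_H(\cdot\mid s))$ for all $i$
\For{$h=H-1,\dots,1$ and, within each stage, every $s\in\cS$}
 \State run Algorithm~\ref{alg:local} on the game~\eqref{eq:stage-game} with $R=d_h$, $T=T_h$, $n=n_h$, and $\Lambda$
 \State $\pi_h(\cdot\mid s)\gets\mu$, and $U_{i,h}(s)\gets U_i$ for all $i$
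\EndFor
\Ensure the policy $\pi$
\end{algorithmic}
\end{algorithm}

\subsection{Main result}

\begin{theorem}[Sample complexity of Algorithm~\ref{alg:backward}]\label{thm:main}
Let $H\ge2$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $\rho_1,\dots,\rho_m\in[0,1]$. With the parameters~\eqref{eq:parameters}, Algorithm~\ref{alg:backward} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Accuracy.)} Its output satisfies $\max_s\CEgap(\pi,s)\le\varepsilon$ with probability at least $1-\delta$.
\item \textup{(Sample complexity.)} On every run, the number of queries is
\[
 N=S\sum_{h=1}^{H-1}T_hn_h
 \le8224\,\frac{SA_*H^4\Lambda}{\varepsilon^4}\sum_{h=1}^{H-1}d_h^2d_{h+1}^2
 \le8224\,\frac{SA_*H^5D^4}{\varepsilon^4}\log\frac{8mA_*SH}{\delta}.
\]
\item \textup{(Smaller batches.)} Part~\textup{(i)} still holds when $n_h$ is replaced by
\[
 n_h'\coloneqq\max\Bigl\{1,\ \Bigl\lceil\max_{i}\frac{\rho_i(1-\rho_i)\,d_{i,h+1}^2}{\epsz^2}\Bigr\rceil\Bigr\},
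\]
and the number of queries is then at most $8224\,SA_*H^5D^3\Lambda/\varepsilon^4$.
\end{enumerate}
\end{theorem}

Parts~(i) and~(ii) are Theorem~3.1 of~\cite{wang}, and part~(iii) is a by-product of our proof. Section~\ref{sec:overview} displays the key inequalities, and Appendices~\ref{app:backup}--\ref{app:global} contain the complete argument.

\begin{remark}[Endpoint radii]
If every radius is $0$ or $1$, then $n_h'=1$ and the number of queries is $S\sum_hT_h=\widetilde O(SA_*H^5/\varepsilon^2)$, where $\widetilde O$ omits logarithmic factors. Part~(iii) thus includes a case that is treated separately in~\cite[Remark~C.3]{wang}.
\end{remark}

\section{Proof overview}\label{sec:overview}

\textbf{Step 1: a coupling bounds the bias of one batch.}
If $\widehat p$ is the empirical distribution of $n$ draws from $p$, then Lemma~\ref{lem:backup} gives
\[
 0\le\E\,\rob_\rho(\widehat p,u)-\rob_\rho(p,u)\le\frac{\spn(u)}2\sqrt{\frac{\rho(1-\rho)}{n}} .
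\]
The expected plug-in payoffs $\bar g_i$ therefore lie between $g_i$ and $g_i+\epsz/2$.

\textbf{Step 2: the reciprocal probability of an action controls the gain from playing it.}
Let $\Gamma_t$ be the gain in $\bar g_i/R$ when player $i$ switches to a fixed action $b$ in round $t$. Averaging Lemma~\ref{lem:update} over that round gives
\[
 \E\Bigl[\frac1{x_{i,t+1}(b)}\Bigm|\text{earlier rounds}\Bigr]\le\frac{1-\gamma_i\Gamma_t+2\gamma_i^2A_i}{x_{i,t}(b)} .
\]
Markov's inequality turns this into a bound on $\sum_t\Gamma_t$. Since $U_i$ concentrates around $\bar g_i(\mu)$, we obtain with high probability (Proposition~\ref{prop:local})
\begin{equation}\label{eq:certificate}
 g_i(b,\mu_{-i})-\epsz\le U_i\le g_i(\mu)+\epsz\qquad\text{for all }i\in[m]\text{ and }b\in\cA_i .
\end{equation}

\textbf{Step 3: the learned values telescope along a trajectory.}
Suppose that~\eqref{eq:certificate} holds at every stage and state. By its right half, obeying earns at least $U_{i,1}(s)-H\epsz$ under every kernel in $\cP_i$. By its left half, no deviation earns more than $U_{i,1}(s)+H\epsz$ under the kernel that is worst for the learned values. The gap is thus at most $2H\epsz=\varepsilon$.

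\section{Conclusion}

Wang's sample complexity bound follows from a coupling, a one-step inequality for the EXP3-IX update, and a telescoping sum. The TV distance enters the analysis only through Lemma~\ref{lem:backup}, and rectangularity is used only to assemble minimizing rows into one kernel.

\textbf{Limitations and future work.}
Our proof leaves the factor $\varepsilon^{-4}$ in place. For $u=(0,1)$ and $p=(1-\rho,\rho)$, the bias equals $\E(K/n-\rho)_+$ with $K\sim\mathrm{Bin}(n,\rho)$, so the coupling bound~\eqref{eq:binomial} is attained and cannot be sharpened. Multilevel estimators such as those of \citet{levy} are a natural candidate for a better rate.

\clearpage
\appendix

\section*{Organization of the appendix and standard facts}

Appendices~\ref{app:backup}, \ref{app:local}, and~\ref{app:global} carry out Steps~1, 2, and~3 of Section~\ref{sec:overview}. They use two textbook facts.
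\begin{itemize}
\item \emph{Maximal coupling}~\cite[Proposition~4.7]{levin}. For distributions $p$ and $q$ on a finite set, there is a pair $(X,Y)$ with $X\sim p$, $Y\sim q$, and $\Prob\{X\ne Y\}=\TV(p,q)$.
\item \emph{Azuma--Hoeffding inequality}~\cite{azuma}. If $\xi_1,\dots,\xi_T$ are martingale differences with $|\xi_t|\le R$, then $\Prob\{|\frac1T\sum_t\xi_t|>R\sqrt{2\Lambda/T}\}\le2e^{-\Lambda}$ for every $\Lambda>0$.
\end{itemize}

\section{The robust backup and the bias of one batch}\label{app:backup}

\begin{lemma}[Range and bias]\label{lem:backup}
Let $p\in\Delta(\cS)$, $u\in\mathbb R^{\cS}$, and $\rho\in[0,1]$, and let $\widehat p$ be the empirical distribution of $n\ge1$ independent draws from $p$. Then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $u_{\min}\le\rob_\rho(p,u)\le u_{\min}+(1-\rho)\spn(u)$;
\item $0\le\E\,\rob_\rho(\widehat p,u)-\rob_\rho(p,u)\le\frac12\spn(u)\sqrt{\rho(1-\rho)/n}$.
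\end{enumerate}
\end{lemma}

\begin{proof}
For all distributions $p'$ and $q'$,
\begin{equation}\label{eq:penalty}
 \rob_\rho(p',u)\le q'u+\spn(u)\bigl(\TV(p',q')-\rho\bigr)_+ ,
\end{equation}
because moving $q'$ straight toward $p'$ by the TV distance $(\TV(p',q')-\rho)_+$ makes it feasible. Taking $p'=p$ and $q'$ a point mass at a minimizer of $u$ gives the upper bound in~(a). The lower bound in~(a) is clear.

\emph{Upper bound in~(b).}
Let $q$ attain $\rob_\rho(p,u)$. Draw $n$ independent pairs $(X_j,Y_j)$ from a maximal coupling of $p$ and $q$. Let $\widehat p$ and $\widehat q$ be the empirical distributions of the $X_j$ and of the $Y_j$, and let $K$ count the indices with $X_j\ne Y_j$. Then $\TV(\widehat p,\widehat q)\le K/n$ and $\E\,\widehat qu=\rob_\rho(p,u)$, so~\eqref{eq:penalty} gives
\begin{equation}\label{eq:binomial}
 \E\,\rob_\rho(\widehat p,u)-\rob_\rho(p,u)\le\spn(u)\,\E(K/n-\rho)_+ .
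\end{equation}
The count $K$ is binomial with success probability $\TV(p,q)\le\rho$. Raising this probability to $\rho$ can only increase the right-hand side. After that change $K/n-\rho$ has mean zero, so $\E(K/n-\rho)_+=\frac12\E|K/n-\rho|\le\frac12\sqrt{\rho(1-\rho)/n}$.

\emph{Lower bound in~(b).}
For each value of $\widehat p$, fix a row $\widetilde q$ that attains $\rob_\rho(\widehat p,u)$. By convexity of the norm, $\TV(p,\E\widetilde q)\le\E\TV(\widehat p,\widetilde q)\le\rho$. Hence $\rob_\rho(p,u)\le(\E\widetilde q)u=\E\,\rob_\rho(\widehat p,u)$.
\end{proof}

\section{The local game: analysis of Algorithm~\ref{alg:local}}\label{app:local}

\begin{lemma}[One update]\label{lem:update}
Let $x$ be a distribution with full support on a finite set of actions, let $j$ be an action, and let $\ell\in[0,1]$ and $\gamma>0$. Form $x'$ by multiplying $x(j)$ by $\exp\{-\gamma\ell/(x(j)+\gamma)\}$ and renormalizing. Then, for every action $b$,
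\[
 \frac{x(b)}{x'(b)}\le1-\gamma\ell+\frac{2\gamma^2}{x(j)}+\frac{\gamma\ell\,\ind{j=b}}{x(b)} .
\]
\end{lemma}

\begin{proof}
Put $y\coloneqq\gamma\ell/(x(j)+\gamma)\in[0,1)$. The inequality $e^z\ge1+z$ at $z=-y$ and at $z=y$ gives
\begin{equation}\label{eq:two-bounds}
 e^y-1\le\frac y{1-y}\le\frac{\gamma\ell}{x(j)},
 \qquad
 1-e^{-y}\ge\frac y{1+y}\ge\frac{\gamma\ell}{x(j)+2\gamma}.
\end{equation}
The normalizing constant is $W=1-x(j)(1-e^{-y})\le1$, so
\[
 x(b)/x'(b)=We^{y\ind{j=b}}\le W+(e^y-1)\ind{j=b}.
\]
The first bound in~\eqref{eq:two-bounds} handles the last term. The second bound, together with $x(j)/(x(j)+2\gamma)\ge1-2\gamma/x(j)$, gives $W\le1-\gamma\ell+2\gamma^2/x(j)$.
\end{proof}

\begin{proposition}[Local guarantee]\label{prop:local}
Run Algorithm~\ref{alg:local} on a fixed local game~\eqref{eq:local-game} with $\Lambda>\log A_*$ and $n\ge1$. Suppose that, for every player $i$,
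\begin{equation}\label{eq:local-conditions}
 R\ge1+(1-\rho_i)\spn(v_i),\qquad
 n\ge\frac{\rho_i(1-\rho_i)\spn(v_i)^2}{\epsz^2},\qquad
 T\ge\frac{256A_*R^2\Lambda}{\epsz^2}.
\end{equation}
Then~\eqref{eq:certificate} holds with probability at least $1-3mA_*e^{-\Lambda}$.
\end{proposition}

\begin{proof}
Let $\bar g_i(a)\coloneqq r_i(a)+\E\,\rob_{\rho_i}(\widehat p,v_i)$, where $\widehat p$ is the empirical distribution of $n$ draws from $p_a$. This is the mean of $\widehat g_{i,t}$ given the earlier rounds and $a_t=a$. By Lemma~\ref{lem:backup} and~\eqref{eq:local-conditions},
\begin{equation}\label{eq:mean-game}
 \widehat g_{i,t}\in[c_i,c_i+R],\qquad\ell_{i,t}\in[0,1],\qquad g_i\le\bar g_i\le g_i+\epsz/2 .
\end{equation}
Write $\E_t$ for the expectation given the first $t-1$ rounds, which determine $x_t$.

\emph{Step 1. Bound the gain of a fixed action.}
Fix $i$ and $b\in\cA_i$, and put $\Gamma_t\coloneqq(\bar g_i(b,x_{-i,t})-\bar g_i(x_t))/R$. Since $x_t$ is a product law with full support, conditioning on $a_{i,t}=b$ leaves the law $x_{-i,t}$ of the other actions unchanged. Therefore
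\[
 \E_t\frac{\ell_{i,t}\ind{a_{i,t}=b}}{x_{i,t}(b)}
 =\E_t[\ell_{i,t}\mid a_{i,t}=b]=\E_t\ell_{i,t}-\Gamma_t,
 \qquad\text{while}\qquad
 \E_t\frac1{x_{i,t}(a_{i,t})}=A_i .
\]
Taking $\E_t$ in Lemma~\ref{lem:update} with $j=a_{i,t}$ and $\ell=\ell_{i,t}$ yields
\[
 \E_t\frac{x_{i,t}(b)}{x_{i,t+1}(b)}\le1-\gamma_i\Gamma_t+2\gamma_i^2A_i\le\exp\{-\gamma_i\Gamma_t+2\gamma_i^2A_i\}.
\]
Consequently
\[
 Z_t\coloneqq\frac1{x_{i,t+1}(b)}\exp\Bigl\{\gamma_i\sum_{k=1}^t\Gamma_k-2\gamma_i^2A_it\Bigr\}
\]
is a positive supermartingale with $Z_0=A_i\le e^{\Lambda}$. By Markov's inequality, $Z_T\le e^{2\Lambda}$ except with probability at most $e^{-\Lambda}$. As $x_{i,T+1}(b)\le1$ and $\gamma_i^2A_iT=\Lambda$, this event implies $\gamma_i\sum_t\Gamma_t\le4\Lambda$. By linearity, it then implies
\begin{equation}\label{eq:regret}
 \bar g_i(b,\mu_{-i})-\bar g_i(\mu)=\frac RT\sum_{t=1}^T\Gamma_t\le4R\sqrt{\frac{A_i\Lambda}T}\le\frac{\epsz}4 .
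\end{equation}

\emph{Step 2. Compare with the observed average.}
The difference $U_i-\bar g_i(\mu)$ is the average of the martingale differences $\widehat g_{i,t}-\bar g_i(x_t)\in[-R,R]$. Except with probability at most $2e^{-\Lambda}$, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:average}
 |U_i-\bar g_i(\mu)|\le R\sqrt{2\Lambda/T}\le\epsz/4 .
\end{equation}
The failure probabilities of~\eqref{eq:regret} and~\eqref{eq:average}, over all $i$ and $b$, add up to at most $3mA_*e^{-\Lambda}$. When none of them fails, \eqref{eq:mean-game} gives
\[
 g_i(b,\mu_{-i})\le\bar g_i(b,\mu_{-i})\le U_i+\frac{\epsz}2
 \qquad\text{and}\qquad
 U_i\le\bar g_i(\mu)+\frac{\epsz}4\le g_i(\mu)+\frac{3\epsz}4 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:d} we have $\rho_id_{i,h+1}\le1\le d_{h+1}$ for $h<H$, so $n_h'\le\lceil d_{h+1}/\epsz^2\rceil\le n_h$. Steps~1 and~2 use only that the batch size is at least $n_h'$, so they prove the accuracy claims in both~(i) and~(iii).

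\emph{Step 1. Obtain~\eqref{eq:certificate} at every stage and state.}
We claim that $\spn(U_{i,h})\le d_{i,h}$ on every run. For $h=H$, this holds because the rewards lie in $[0,1]$. Assume it at stage $h+1$, and let $c_i$ be the least entry of $U_{i,h+1}$. By Lemma~\ref{lem:backup}(a), every payoff observed by player $i$ at stage $h$, in any state, lies in $[c_i,c_i+d_{i,h}]$. So do the averages $U_{i,h}(s)$, which proves the claim.

Each call of Algorithm~\ref{alg:local} therefore satisfies~\eqref{eq:local-conditions}. Conditionally on everything before the call, its inputs are fixed and its draws are fresh, so Proposition~\ref{prop:local} applies. A union bound shows that~\eqref{eq:certificate} holds for all calls except with probability at most $3mA_*S(H-1)e^{-\Lambda}\le\delta$. At stage $H$ it holds by the choice of an exact CCE. From now on, fix an outcome $(\pi,U)$ of the training for which
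\begin{equation}\label{eq:all-certificates}
 g_i^{h,s}\bigl(b,\pi_h(\cdot\mid s)_{-i}\bigr)-\epsz\le U_{i,h}(s)\le g_i^{h,s}\bigl(\pi_h(\cdot\mid s)\bigr)+\epsz
 \qquad\text{for all }i,h,s,b .
\end{equation}

\emph{Step 2. Bound the equilibrium gap.}
Fix a player $i$ and an initial state $s_1$. Let $(s_h,a_h)_h$ be the trajectory generated by a behavior $\tau$ and a kernel $Q$. Given the trajectory through $a_h$, the mean of $U_{i,h+1}(s_{h+1})$ is $Q_h(\cdot\mid s_h,a_h)U_{i,h+1}$. Since $U_{i,H+1}=0$, telescoping gives
\begin{equation}\label{eq:telescope}
 V_i^{\tau,Q}(s_1)-U_{i,1}(s_1)
 =\sum_{h=1}^H\E\bigl[r_{i,h}(s_h,a_h)+Q_h(\cdot\mid s_h,a_h)U_{i,h+1}-U_{i,h}(s_h)\bigr].
\end{equation}
For every $Q\in\cP_i$, the bracket is at least $g_i^{h,s_h}(a_h)-U_{i,h}(s_h)$, by~\eqref{eq:stage-game}. Equality holds for a kernel $Q^\star\in\cP_i$ whose rows attain the backups in~\eqref{eq:stage-game}.

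First let $\tau=\pi$, and let $Q\in\cP_i$ be arbitrary. Given $s_h$, the joint action has law $\pi_h(\cdot\mid s_h)$, so each summand in~\eqref{eq:telescope} is at least $-\epsz$ by the right half of~\eqref{eq:all-certificates}. Next let $\tau=\sigma_i\times\pi_{-i}$ for an arbitrary coarse deviation, and let $Q=Q^\star$. Given $s_h$ and the action of player $i$, the other actions follow their marginal under $\pi_h(\cdot\mid s_h)$, so each summand is at most $\epsz$ by the left half of~\eqref{eq:all-certificates}. Thus
\[
 \min_{Q\in\cP_i}V_i^{\pi,Q}(s_1)\ge U_{i,1}(s_1)-H\epsz,
 \qquad
 \sup_{\sigma_i}\min_{Q\in\cP_i}V_i^{\sigma_i\times\pi_{-i},Q}(s_1)\le U_{i,1}(s_1)+H\epsz .
\]
Subtracting gives $\CEgap(\pi,s_1)\le2H\epsz=\varepsilon$ for every $s_1$.

\emph{Step 3. Count the queries.}
Stage $H$ makes no query, and each of the $S$ calls at a stage $h<H$ makes $T_hn_h$. Since $\Lambda$, $d_h$, $d_{h+1}$, and $1/\epsz$ are at least one,
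\[
 T_h\le257A_*d_h^2\Lambda/\epsz^2,\qquad n_h\le2d_{h+1}^2/\epsz^2,\qquad n_h'\le2d_{h+1}/\epsz^2 .
\]
The bounds in~(ii) and~(iii) now follow from $2\cdot257/\epsz^4=8224H^4/\varepsilon^4$ and $d_h\le D$.
\end{proof}

\end{document}
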